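# An Elementary Convergence Proof for the Proximal Primal-Dual Algorithm With Derivative Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zeng and Chen introduced a continuous-time algorithm for minimizing, under linear equality constraints, the sum of a smooth convex function and a proper closed convex function on $\mathbb{R}^q$. They showed that, if a minimizer exists and Slater's condition holds, then every equilibrium is Lyapunov stable and every trajectory converges, with a minimizer as its primal limit. This paper gives a simpler proof of that theorem. Their Lyapunov function is kept, while the invariance principle, the analysis of the largest invariant set, and the semistability theorem are replaced by one integration by parts and compactness. The smooth term need only be continuously differentiable.**

***Index Terms*— Nonsmooth convex optimization, proximal operator, derivative feedback, primal-dual dynamics, Lyapunov stability.**

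## I. Introduction

Proximal operators (see [1]) make it possible to solve nonsmooth convex problems by differential equations with continuous right-hand sides. Gradient-projection and proximal-gradient flows of this kind are analyzed in [2]–[4]. When equality constraints are handled by multipliers, the plain saddle-point flow may oscillate forever. Feeding back derivatives is a known remedy, studied by Antipin in [5].

Zeng and Chen [6] combined the two techniques and proved convergence without strict convexity or any rank condition. Their Lyapunov function dissipates only the primal velocity. They therefore apply the invariance principle, show that the largest invariant set without dissipation consists of equilibria, and invoke a semistability theorem from [7] to obtain a single limit. Centorrino, Rossi, Bullo, and Russo [8] study the same dynamics with adjustable gains, for a strongly convex smooth term with Lipschitz gradient and a constraint matrix of full row rank. Their proof uses contraction theory and the invariance of limit sets. Related systems are treated in [9], [10].

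The aim of this paper is to prove the theorem of [6] without invariant sets. Firstly, we observe that the product rule expresses the squared dual speed as the derivative of a bounded function plus a term of the order of the primal speed. This locates one equilibrium in the closure of the trajectory, and one is enough. Secondly, the argument follows a single solution, so it needs neither a Lipschitz vector field nor uniqueness of solutions.

The Lyapunov function and its decay inequality are those of [6], and are derived again below. Complementing a weak Lyapunov function by an auxiliary function is an idea of Matrosov [11]; Saoud [12] uses a primal-dual cross term for this purpose in the smooth saddle-point flow. Passing from one stable cluster point to convergence is the classical Fejér-type argument. The contribution here is identity (9) as a replacement for the invariance analysis of this algorithm.

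Section II collects the textbook facts that are used. Section III states and proves the theorem, Section IV records its distributed form, and Section V concludes.

## II. Mathematical Preliminaries

The Euclidean norm is written $\|\cdot\|$, the transpose $(\cdot)^{\mathrm T}$, and the relative interior $\operatorname{ri}$. The indicator function $I_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere.

For a proper closed convex function $g:\mathbb{R}^q\to\mathbb{R}\cup\{+\infty\}$, the map $\operatorname{prox}_g(v)=\arg\min_y\{g(y)+\frac12\|y-v\|^2\}$ is single-valued and continuous, and (see [1])

$$y=\operatorname{prox}_g(v)\iff v-y\in\partial g(y).\tag{1}$$

The subdifferential is monotone: $(p-p')^{\mathrm T}(y-y')\ge0$ whenever $p\in\partial g(y)$ and $p'\in\partial g(y')$. If the relative interiors of the domains of finitely many proper convex functions have a common point, then the subdifferential of their sum is the sum of their subdifferentials [13, Theorem 23.8].

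For a continuous $F:\mathbb{R}^n\to\mathbb{R}^n$, the equation $\dot z=F(z)$ has a solution from every initial point. Every solution extends to one that is maximal forward in time, and a bounded maximal solution is defined on $[0,\infty)$ [14, Chapter II]. Solutions are taken to be maximal throughout. An equilibrium $z^*$ is *Lyapunov stable* if, for each $\epsilon>0$, all solutions starting close enough to $z^*$ stay within distance $\epsilon$ of it.

## III. Optimization Algorithm Analysis

### A. Problem Description

Given $A\in\mathbb{R}^{m\times q}$ and $b\in\mathbb{R}^m$, the problem is

$$\min_{x\in\mathbb{R}^q}\ f(x)+g(x),\qquad Ax=b.\tag{2}$$

*Assumption 3.1:*

1) $f:\mathbb{R}^q\to\mathbb{R}$ is convex and continuously differentiable, and $g:\mathbb{R}^q\to\mathbb{R}\cup\{+\infty\}$ is proper, closed, and convex.
2) Problem (2) has a solution.
3) Slater's condition holds: $Ax=b$ for some $x\in\operatorname{ri}\operatorname{dom}g$.

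*Remark 3.1:* These are the hypotheses of [6, Theorem 3.1], except that $f$ is taken there to be twice differentiable. For real-valued $g$, condition 3) is just feasibility. ♦

### B. Optimization Algorithm

The algorithm of [6] is

$$\dot x=\operatorname{prox}_g\big[x-\nabla f(x)-A^{\mathrm T}\lambda\big]-x,\tag{3a}$$

$$\dot\lambda=A(x+\dot x)-b.\tag{3b}$$

Put $z=(x,\lambda)$. Substituting (3a) into (3b) gives a system $\dot z=F(z)$ with $F$ continuous. By (1), equation (3a) is equivalent to

$$-\dot x-\nabla f(x)-A^{\mathrm T}\lambda\in\partial g(x+\dot x).\tag{4}$$

Hence $(x^*,\lambda^*)$ is an equilibrium exactly when

$$-\nabla f(x^*)-A^{\mathrm T}\lambda^*\in\partial g(x^*),\qquad Ax^*=b.\tag{5}$$

*Lemma 3.1:* Under Assumption 3.1, $x^*$ solves (2) if and only if $(x^*,\lambda^*)$ is an equilibrium of (3) for some $\lambda^*$.

*Proof:* Let $\Omega=\{x:Ax=b\}$. By Slater's condition and the sum rule, the subdifferential of $f+g+I_\Omega$ at $x^*\in\Omega$ is $\nabla f(x^*)+\partial g(x^*)+\operatorname{range}(A^{\mathrm T})$. It contains $0$ if and only if (5) holds for some $\lambda^*$. ■

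### C. Convergence Analysis

*Theorem 3.1:* Let Assumption 3.1 hold. Then

(i) every equilibrium of (3) is Lyapunov stable, and every solution is bounded and defined for all $t\ge0$;

(ii) every solution $(x(t),\lambda(t))$ converges to an equilibrium, and $\lim_{t\to\infty}x(t)$ solves problem (2).

*Proof:* (i) Equilibria exist by Lemma 3.1. For any equilibrium $z^*=(x^*,\lambda^*)$, set

$$V_{z^*}(z)=f(x)-f(x^*)-\nabla f(x^*)^{\mathrm T}(x-x^*)+\tfrac12\|z-z^*\|^2.\tag{6}$$

Along a solution, write $d=\nabla f(x)-\nabla f(x^*)$. Apply the monotonicity of $\partial g$ to (4) and (5). Since $A(\dot x+x-x^*)=\dot\lambda$, this gives

$$\begin{aligned}0&\ge\big(\dot x+d+A^{\mathrm T}(\lambda-\lambda^*)\big)^{\mathrm T}(\dot x+x-x^*)\\&=\|\dot x\|^2+\dot V_{z^*}+d^{\mathrm T}(x-x^*).\end{aligned}\tag{7}$$

Convexity of $f$ yields $d^{\mathrm T}(x-x^*)\ge0$ and $V_{z^*}(z)\ge\frac12\|z-z^*\|^2$. Integrating (7), we obtain

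$$\tfrac12\|z(t)-z^*\|^2+\int_s^t\|\dot x\|^2\,\mathrm d\tau\le V_{z^*}(z(s)),\qquad 0\le s\le t.\tag{8}$$

As $V_{z^*}$ is continuous and vanishes at $z^*$, part (i) follows by taking $s=0$.

(ii) By (3b) and the product rule,

$$\|\dot\lambda\|^2=\frac{\mathrm d}{\mathrm dt}\big[\lambda^{\mathrm T}(Ax-b)\big]+(\dot\lambda-\lambda)^{\mathrm T}A\dot x.\tag{9}$$

Both $z$ and $\dot z=F(z)$ are bounded, and $\int_0^\infty\|\dot x\|^2\,\mathrm dt<\infty$ by (8). Integrating (9) and using the Cauchy–Schwarz inequality therefore gives, as $T\to\infty$,

$$\int_0^T\|\dot z\|^2\,\mathrm dt=O\Big(1+\int_0^T\|\dot x\|\,\mathrm dt\Big)=O(\sqrt T).\tag{10}$$

So the speed $\|F(z(t))\|$ is not bounded away from zero. Choose times $t_k$ with $F(z(t_k))\to0$ and, passing to a subsequence, $z(t_k)\to\bar z$. Then $F(\bar z)=0$, so (8) holds with $z^*=\bar z$:

$$\sup_{t\ge t_k}\tfrac12\|z(t)-\bar z\|^2\le V_{\bar z}(z(t_k))\to0.$$

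Thus $z(t)\to\bar z$, and the primal part of $\bar z$ solves (2) by Lemma 3.1. ■

*Remark 3.2:* The invariance approach of [6] shows that all limit points are equilibria by studying the solutions that start from them. The proof above needs just one such point and finds it on the closure of the given trajectory. No limiting solution is constructed, which is why continuity of $F$ suffices. Estimate (10) also gives the residual bound $\min_{0\le t\le T}\|F(z(t))\|=O(T^{-1/4})$, with a constant depending on the trajectory. ♦

## IV. Application to Distributed Optimization

Let $n$ agents communicate over a connected undirected graph with weights $a_{i,j}=a_{j,i}\ge0$, positive exactly on the edges, and Laplacian matrix $L_n$. The consensus problem is

$$\min_{x_1,\dots,x_n\in\mathbb{R}^q}\ \sum_{i=1}^n\big(f^i(x_i)+g^i(x_i)\big),\qquad x_1=\dots=x_n.\tag{11}$$

In the distributed algorithm of [6], agent $i$ runs

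$$\dot x_i=\operatorname{prox}_{g^i}\Big[x_i-\nabla f^i(x_i)-\sum_{j=1}^n a_{i,j}(\lambda_i-\lambda_j)\Big]-x_i,\tag{12a}$$

$$\dot\lambda_i=\sum_{j=1}^n a_{i,j}(x_i+\dot x_i-x_j-\dot x_j).\tag{12b}$$

*Corollary 4.1:* Suppose that each $f^i$ is convex and continuously differentiable, each $g^i$ is proper, closed, and convex, the sets $\operatorname{ri}\operatorname{dom}g^i$ have a common point, and (11) has a solution. Then every equilibrium of (12) is Lyapunov stable, and every solution converges to an equilibrium whose primal part solves (11).

*Proof:* Take $f(x)=\sum_i f^i(x_i)$, $g(x)=\sum_i g^i(x_i)$, $b=0$, and let $A$ be the symmetric Kronecker product of $L_n$ with the $q\times q$ identity matrix. By connectivity, $Ax=0$ means $x_1=\dots=x_n$. The map $\operatorname{prox}_g$ acts blockwise, so (11) and (12) are instances of (2) and (3). Slater's condition holds because $\operatorname{ri}\operatorname{dom}g=\prod_i\operatorname{ri}\operatorname{dom}g^i$. Theorem 3.1 now applies. ■

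## V. Conclusion

The stability and convergence theorem of Zeng and Chen has been proved from one monotonicity inequality and one integration by parts, with no invariance principle or semistability theorem. The proof covers every solvable problem (2) that satisfies Slater's condition, with $f$ convex and continuously differentiable and $g$ proper, closed, and convex.
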